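# A Short Proof for Heavy-tailed Differentially Private Stochastic Convex Optimization with Non-differentiable Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper states an excess population loss bound for heavy-tailed (HT) differentially private stochastic convex optimization (DP-SCO) with non-differentiable regularization (NDR). It concludes that $\mathcal O(n\log n)$ gradient queries give a nearly optimal rate. We give a short proof of the bound at this strength. For smooth losses on a compact domain, the heavy tail is confined to the gradient at one point. Once that gradient is clipped and privatized, a contraction estimate and a replace-one argument finish the proof. Our algorithm differs from the original, and we show that it must, because the excess loss of the original stays above a constant for every sample size. We also give a short proof of the printed inequality for the original iteration with its output projected onto the domain. There the inequality holds because the contraction factor may depend on $n$.

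## 1 Introduction

Let $\mathcal D=(s_1,\dots,s_n)$ be an i.i.d. sample from an unknown distribution $\mathcal P$, and let $\mathcal X\subseteq\mathbb R^d$ be compact and convex. DP-SCO with NDR asks for a private approximation to the minimizer $x^*$ of

$$\min_{x\in\mathcal X}\ \mathcal F(x):=F_{\mathcal P}(x)+g(x),\qquad F_{\mathcal P}(x):=\mathbb E_{s\sim\mathcal P}f(x;s).\tag{1}$$

The **fidelity** $f$ is smooth, while the **regularization** $g$ need not be differentiable. In the HT setting, only moments of the gradients of $f$ are bounded.

The paper *Non-differentiable Regularization for Heavy-tailed Differentially Private Stochastic Convex Optimization*, cited as [NDR], studies a primal-dual algorithm called NDR-HT. Its main result, Theorem 3, asserts $\rho$-concentrated differential privacy ($\rho$-CDP). It also asserts that, for some $\bar\kappa\in(0,1)$ and $K=\bar\alpha\log_{1/\bar\kappa}(n\sqrt\rho)$ with $\bar\alpha\ge1$, the **excess population loss (EPL)** after $nK$ gradient queries satisfies

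$$\mathbb E\mathcal F(x_{\rm out})-\mathcal F(x^*)\le (G_1+L_g)\left(\frac{\tilde D}{(n\sqrt\rho)^{\bar\alpha}}+\frac{\theta}{n\sqrt\rho}\sqrt{\frac{dK}{1-\bar\kappa^2}}\right)+\frac{4G_2^2+2L_g^2}{\omega n}.\tag{2}$$

The constants are defined in Section 2.1. The theorem further assumes $\omega>1$, a small step size and a bounded sequence of iterates.

The strength of (2) depends on $\bar\kappa$. The rate and the $\mathcal O(n\log n)$ complexity announced in [NDR] require $\bar\kappa$ to stay away from $1$ as $n$ grows. The factor constructed there has $1-\bar\kappa=\mathcal O(1/n)$. We treat both readings, as Table 1 shows.

Table 1: The two readings of (2), with every parameter other than $n$ fixed.

| Reading | Algorithm | $1-\bar\kappa$ | Gradient queries | Right side of (2) |
|---|---|---|---|---|
| As announced (Theorem 1) | Algorithm 1 below | constant | $\mathcal O(n\log n)$ | $\mathcal O(\sqrt{\log n}/n)$ |
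| As printed (Theorem 2) | NDR-HT, output projected | $\mathcal O(1/n)$ | $\Omega(n^2\log n)$ | does not tend to $0$ |

This paper makes three contributions.

**1.** We prove (2) with $\bar\kappa$ independent of $n$, $d$ and $\rho$. The proof has no dual variable, weighted norm or adaptive step size, and it imports no generalization theorem. It needs neither $\omega>1$ nor bounded iterates.

**2.** We prove privacy and (2) for the original iteration, with its original noise level, by a direct argument.

**3.** We show that our two departures from [NDR] are necessary. For NDR-HT, (2) is false if the output is not projected, and it is false if $\bar\kappa$ is independent of $n$.

No result of [NDR] is used.

## 2 Preliminaries and Related Works

### 2.1 Preliminaries

All norms are Euclidean. We write $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$, and $\iota_{\mathcal X}$ for the function equal to $0$ on $\mathcal X$ and $+\infty$ elsewhere. The map $\mathrm{clip}_C$ is the projection onto the centered ball of radius $C$. Set

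$$F_{\mathcal D}:=\frac1n\sum_{i=1}^n f(\cdot;s_i),\qquad \mathrm{prox}_h(y):=\arg\min_x\Big\{h(x)+\frac12\|x-y\|^2\Big\}.$$

**Definition 1** (Bun & Steinke, 2016). An algorithm $\mathcal A$ is $\rho$-CDP if the Rényi divergence obeys $D_\alpha(\mathcal A(\mathcal D)\|\mathcal A(\mathcal D'))\le\alpha\rho$ whenever $\alpha>1$ and $\mathcal D,\mathcal D'$ differ in one sample.

The following three assumptions are in force throughout.

**Assumption 1.** Each $f(\cdot;s)$ is convex and differentiable. The quantity $M(s):=\sup_{x\in\mathcal X}\|\nabla f(x;s)\|$ satisfies $\mathbb EM\le G_1$ and $\mathbb EM^2\le G_2^2$.

**Assumption 2.** The function $g:\mathbb R^d\to\mathbb R$ is convex and $L_g$-Lipschitz, with $L_g>0$.

**Assumption 3.** For almost every $\mathcal D$, the function $F_{\mathcal D}$ is $\omega$-strongly convex and $L$-smooth on $\mathbb R^d$, with $\omega>0$.

These correspond to Assumptions 1, 3, 4 and 5 of [NDR]. That paper phrases the last two for the given data set. Since (2) averages over $\mathcal D$ with $\omega$ and $L$ fixed, they are needed almost surely. Assumptions 1 and 2 make $\mathcal F$ $(G_1+L_g)$-Lipschitz on $\mathcal X$.

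Let $D:=\max_{x\in\mathcal X}\|x\|$. Given the tuning parameters $C_{lip},\bar\eta>0$ of NDR-HT, the constants in (2) are

$$\tilde D:=2(D+LD+L_g),\qquad \theta:=6C_{lip}+\bar\eta L_g+2\bar\eta D+\frac{2C_{lip}\bar\eta+2\bar\eta^2L_g}{n}.$$

In (2) it is understood that $n\sqrt\rho>1$ and that $K$ is an integer. We abbreviate

$$\tau:=\frac{\sqrt d}{n\sqrt\rho},\qquad \kappa:=1-\frac\omega L.$$

We use three textbook facts from convex optimization (see Beck, 2017) and one from privacy (Bun & Steinke, 2016).

- **(F1)** If $\hat x$ minimizes an $\omega$-strongly convex $\Phi$ over $\mathcal X$, then $\Phi(x)\ge\Phi(\hat x)+\frac\omega2\|x-\hat x\|^2$ on $\mathcal X$.
- **(F2)** For proper closed convex $h$, the map $\mathrm{prox}_h$ is $1$-Lipschitz, and $p=\mathrm{prox}_h(y)$ exactly when $y-p\in\partial h(p)$.
- **(F3)** If $F$ is $\omega$-strongly convex and $L$-smooth, then $x\mapsto x-\nabla F(x)/L$ is $\kappa$-Lipschitz.
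- **(F4)** Adding $\mathcal N(0,\sigma^2I)$ to a statistic of sensitivity $\Delta$ is $\frac{\Delta^2}{2\sigma^2}$-CDP. These parameters add under adaptive composition and are preserved by post-processing.

### 2.2 Related Works

Lowy & Razaviyayn (2023) prove the EPL lower bound $\Omega\big(\frac{G_2^2}{\omega}(\frac1n+\min\{1,\tau\})\big)$ for $\rho\le d$. They also obtain a near-optimal bound for composite objectives under a proximal Polyak–Łojasiewicz condition, using proximal clipped SGD. Apart from [NDR], this is the closest earlier guarantee we know for (1). Asi et al. (2024) and Lowy (2026) obtain near-optimal HT rates by localization. Both modify the loss to make it Lipschitz, the former by discarding samples with large known Lipschitz constants and the latter by Lipschitz extension.

The ingredients of our proof are known. Splitting a gradient into an anchor and a difference comes from variance reduction (Johnson & Zhang, 2013). Clipping and privatizing the two parts separately is the mechanism of DIFF2 (Murata & Suzuki, 2023), which is the closest algorithm to ours and is analyzed for bounded gradients. Gorbunov et al. (2023) clip shifted gradients in non-private HT composite problems.

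We also use the clipped mean of Barber & Duchi (2014) and a random linear term as in objective perturbation (Chaudhuri et al., 2011). The replace-one argument follows Bousquet & Elisseeff (2002) and Shalev-Shwartz et al. (2009), and Lowy & Razaviyayn (2023) give an HT version. The analysis of a noisy contraction appears in Cyffers et al. (2023) and in [NDR].

The simplification comes from how these fit together. When only the anchor is affected by clipping, the bias is the same vector at every iteration. It is therefore a linear term in the objective, and it disturbs neither contraction nor stability.

## 3 Methodology

Fix a data-independent anchor $x_0\in\mathcal X$ and write

$$\nabla f(x;s)=\nabla f(x_0;s)+\big(\nabla f(x;s)-\nabla f(x_0;s)\big).$$

The first term may be heavy-tailed, but it does not depend on $x$. The second term is bounded. Section 3.1 studies the minimizer obtained by clipping the first term, and Section 3.2 approximates that minimizer privately.

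### 3.1 Non-private Setting

**Lemma 1.** *For almost every $s$, we have $\|\nabla f(x;s)-\nabla f(x_0;s)\|\le2LD$ for all $x\in\mathcal X$.*

See Appendix A.1. Now let $C>0$, and let $\zeta$ be a centered random vector independent of $\mathcal D$. Define the estimated anchor gradient and its error by

$$a:=\frac1n\sum_{i=1}^n\mathrm{clip}_C\big(\nabla f(x_0;s_i)\big)+\zeta,\qquad e:=a-\nabla F_{\mathcal D}(x_0).\tag{3}$$

Using $a$ in place of $\nabla F_{\mathcal D}(x_0)$ turns the empirical problem into

$$\hat x:=\arg\min_{x\in\mathcal X}\Phi(x),\qquad \Phi(x):=F_{\mathcal D}(x)+g(x)+\langle e,x\rangle.\tag{4}$$

**Proposition 1.** *With $\beta:=G_2^2/(4C)$,*

$$\mathbb E\mathcal F(\hat x)-\mathcal F(x^*)\le\frac{4G_2^2}{\omega n}+\frac{\beta^2}{\omega}+\frac{\mathbb E\|\zeta\|^2}{2\omega}.$$

See Appendix A.2.

### 3.2 Private Setting

Algorithm 1 runs a noisy proximal gradient method on (4). Its backward step is the data-independent map $P:=\mathrm{prox}_{g/L+\iota_{\mathcal X}}$, which takes values in $\mathcal X$.

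---

**Algorithm 1:** Anchored proximal gradient method

**Require:** Data set $\mathcal D$, anchor $x_0\in\mathcal X$, iteration count $K\ge1$, public constants $L,D,G_2,\rho$.

1. Set $C=G_2/(2\sqrt\tau)$ and compute $a$ from (3) with $\zeta\sim\mathcal N\big(0,\frac{4C^2}{n^2\rho}I\big)$.
2. For $k=0,\dots,K-1$, draw $\xi_k\sim\mathcal N\big(0,\frac{16L^2D^2K}{n^2\rho}I\big)$ and set
$$v_k=\frac1n\sum_{i=1}^n\mathrm{clip}_{2LD}\big(\nabla f(x_k;s_i)-\nabla f(x_0;s_i)\big)+\xi_k,\qquad x_{k+1}=P\Big(x_k-\frac{a+v_k}{L}\Big).$$

**Ensure:** $x_K$.

---

By Lemma 1, the clipping in Step 2 is almost surely inactive. It is included so that privacy holds for every data set, even one that violates Assumption 3.

**Theorem 1.** *Algorithm 1 is $\rho$-CDP, queries $nK$ sample gradients, and satisfies*

$$\mathbb E\mathcal F(x_K)-\mathcal F(x^*)\le(G_1+L_g)\left(2D\kappa^K+4D\tau\sqrt{\frac{K}{1-\kappa^2}}\right)+\frac{G_2^2\tau}{\omega}+\frac{4G_2^2}{\omega n}.\tag{5}$$

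*Moreover, given any $C_{lip},\bar\eta>0$, choose $\bar\kappa\in(\kappa,1)$ such that*

$$\frac{6C_{lip}}{\sqrt{1-\bar\kappa^2}}\ge\frac{4D}{\sqrt{1-\kappa^2}}+\frac{G_2^2}{\omega(G_1+L_g)}.\tag{6}$$

*Then (2) holds for every $K=\bar\alpha\log_{1/\bar\kappa}(n\sqrt\rho)$ with $\bar\alpha\ge1$, even with the term $2L_g^2/(\omega n)$ deleted.*

See Appendix A.3. Condition (6) involves none of $n$, $d$ and $\rho$. Hence $\mathcal O(n\log(n\sqrt\rho))$ queries give EPL $\mathcal O\big(1/n+\tau\sqrt{\log(n\sqrt\rho)}\big)$, which is the rate announced in [NDR].

### 3.3 Evaluating the Backward Step

Like Theorem 3 of [NDR], Theorem 1 measures cost in gradient queries. NDR-HT also accesses $g$ and $\mathcal X$ only through their separate proximity operators. The next proposition, which Theorem 1 does not rely on, shows that the same access suffices here.

**Proposition 2.** *(i) If $g$ is a norm and $\mathcal X$ is a centered Euclidean ball, then $P=\Pi_{\mathcal X}\circ\mathrm{prox}_{g/L}$.*

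*(ii) In general, let $J=\lceil n(1+G_1/L_g)\rceil$. Each evaluation of $P$ can be replaced by $\mathcal O(J)$ calls to $\mathrm{prox}_{g/L}$ and $\Pi_{\mathcal X}$. Privacy, the number of gradient queries and (2) are all preserved.*

See Appendix A.4. Part (i) is known (see Yu, 2013) and covers every experiment in [NDR]. Part (ii) uses an inner loop, which NDR-HT does not have, but the total number of oracle calls is still $\mathcal O(n\log n)$.

## 4 The Original Iteration

NDR-HT starts at a fixed point of $\mathbb R^{2d}$. From the state $(x,u)$ it computes

$$\begin{aligned}x^+&=\mathrm{prox}_{\eta g}\big(x-\eta(\nabla F_{\mathcal D}(x)+u)\big),\\ u^+&=u+\eta(2x^+-x)-\eta\,\Pi_{\mathcal X}\big(u/\eta+2x^+-x\big).\end{aligned}\tag{7}$$

The step size is chosen from the state and the data so that

$$0<\eta\le\bar\eta/n,\qquad \eta\max\{\|\nabla F_{\mathcal D}(x)+u\|,\|x\|\}\le C_{lip}/n.\tag{8}$$

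The next state is $(x^+,u^+)+\mathcal N(0,\delta^2I)$ with $\delta^2=K\theta^2/(2n^2\rho)$. The output $\tilde x_K$ is the first component after $K$ steps. We assume only $\bar\eta\le n$, whereas the step-size condition in Theorem 3 of [NDR] forces $\bar\eta<1$.

**Theorem 2.** *NDR-HT is $\rho$-CDP, and the divergence bound of Definition 1 holds for every pair of data sets, neighboring or not. The point $x_{\rm out}=\Pi_{\mathcal X}(\tilde x_K)$ satisfies (2) for all $\bar\alpha\ge1$ and all $\bar\kappa\in(0,1)$ with*

$$\log(1/\bar\kappa)\le\bar\eta\,\tau\sqrt{\tfrac12\log(n\sqrt\rho)}.\tag{9}$$

See Appendix A.5. The statements in [NDR] assert only that some $\bar\kappa$ exists, and (9) supplies one for every $n$. The factor constructed in its Appendix A.6 obeys $\bar\kappa^2\ge1-2(\omega-1)\bar\eta/(n-\bar\eta)$. That factor therefore also satisfies (9) once $n$ is large.

The next proposition explains why the statement cannot be kept unchanged.

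**Proposition 3.** *The following hold for NDR-HT.*

*(i) The infinite sequence of noisy iterates is almost surely unbounded.*

*(ii) For each fixed $\bar\kappa$, the unprojected output $\tilde x_K$ violates (2) when $\bar\alpha$ is large.*

*(iii) There are two instances with $d=D=1$, $\omega=2$, $L=4$ and $G_1=G_2=6$ with the following property. For every $n$ and every common choice of $K$, $C_{lip}$, $\bar\eta\le n$ and starting point, the EPL on one of them is at least $e^{-2\rho}/32$. This holds with or without projection.*

See Appendix A.6. By (i), the boundedness hypothesis of [NDR] has probability zero, so we omit it. If it refers only to the $K$ computed iterates, it holds automatically. Part (iii) rules out an $n$-independent $\bar\kappa$ for NDR-HT, because the right side of (2) would then tend to $0$ for $K$ of order $\log n$.

The argument in [NDR] also has a gap at its inequality (41). That step treats $(x,u)\mapsto F_{\mathcal D}(x)$ as strongly convex, although the function is constant in $u$. The map (7) need not be a contraction: for $\mathcal X=[0,1]$, $F_{\mathcal D}(x)=x^2$ and $g(x)=|x|$, it fixes $(0,u)$ for every $u\in[-1,0]$.

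## 5 Conclusions and Future Works

Clipping the gradient at one anchor reduces HT DP-SCO with NDR to a linearly perturbed empirical problem with bounded gradient differences. Stability controls the minimizer of this problem, and contraction controls the private iterates. Together they give (2) with $\mathcal O(n\log n)$ gradient queries, a guarantee that the original iteration cannot attain. Natural next steps are to improve the dependence of the privacy term on $L/\omega$ and $D$, and to remove the inner loop for general $g$ and $\mathcal X$.

## References

[NDR] Non-differentiable regularization for heavy-tailed differentially private stochastic convex optimization. Manuscript.

H. Asi, D. Liu and K. Tian. Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. arXiv:2406.02789, 2024.

R. F. Barber and J. C. Duchi. Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451, 2014.

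A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

A. Beck and M. Teboulle. A fast dual proximal gradient algorithm for convex minimization and applications. *Operations Research Letters*, 42(1):1–6, 2014.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

K. Chaudhuri, C. Monteleoni and A. D. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

E. Cyffers, A. Bellet and D. Basu. From noisy fixed-point iterations to private ADMM for centralized and federated learning. *ICML*, 2023.

E. Gorbunov et al. High-probability convergence for composite and distributed stochastic minimization and variational inequalities with heavy-tailed noise. arXiv:2310.01860, 2023.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

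A. Lowy. Optimal rates for pure $\varepsilon$-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492, 2026.

A. Lowy and M. Razaviyayn. Private stochastic optimization with large worst-case Lipschitz parameter. *ALT*, 2023; arXiv:2209.07403.

T. Murata and T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. *ICML*, 2023.

S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

Y. Yu. On decomposing the proximal map. *NeurIPS*, 2013.

## A Appendix

Appendices A.1–A.3 contain the complete proof of Theorem 1.

### A.1 Proof of Lemma 1

Fix $x\in\mathcal X$ and a unit vector $w$. Suppose that $\langle w,\nabla f(x;s)-\nabla f(x_0;s)\rangle>2LD$ with probability $p>0$. With probability $p^n$ this holds for all $n$ samples, and hence for their average. That contradicts the $L$-smoothness of $F_{\mathcal D}$, since $\|x-x_0\|\le2D$.

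Apply this to a countable dense set of pairs $(x,w)$. The lemma follows because a differentiable convex function has a continuous gradient. $\square$

### A.2 Proof of Proposition 1

Let $t(s):=\nabla f(x_0;s)-\mathrm{clip}_C(\nabla f(x_0;s))$. Then

$$\|t\|\le(M-C)_+\le\min\{M,\ M^2/(4C)\},$$

so $\mathbb E\|t\|\le\beta$ and $\mathbb E\|t\|^2\le G_2^2$. Since $e=\zeta-\frac1n\sum_it(s_i)$, independence gives $\mathbb E\|e\|^2\le\mathbb E\|\zeta\|^2+\beta^2+G_2^2/n$.

*Empirical loss.* Applying (F1) to $\Phi$ at $x^*$ gives

$$(F_{\mathcal D}+g)(\hat x)-(F_{\mathcal D}+g)(x^*)\le\langle e,x^*-\hat x\rangle-\frac\omega2\|x^*-\hat x\|^2\le\frac{\|e\|^2}{2\omega}.$$

Taking expectations,

$$\mathbb E(F_{\mathcal D}+g)(\hat x)-\mathcal F(x^*)\le\frac{\mathbb E\|\zeta\|^2+\beta^2+G_2^2/n}{2\omega}.\tag{10}$$

*Generalization.* Replace $s_1$ by an independent copy $s_1'$, keep $\zeta$, and call the resulting objective and minimizer $\Phi'$ and $\hat x'$. Write $M,t$ for the values at $s_1$ and $M',t'$ for those at $s_1'$.

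The function $\psi:=f(\cdot;s_1)-f(\cdot;s_1')$ is $(M+M')$-Lipschitz on $\mathcal X$, and $n(\Phi-\Phi')=\psi-\langle t-t',\cdot\rangle$. Adding (F1) for $\Phi$ and for $\Phi'$ gives

$$\omega\|\hat x-\hat x'\|^2\le(\Phi-\Phi')(\hat x')-(\Phi-\Phi')(\hat x)\le\frac{M+M'+\|t\|+\|t'\|}{n}\,\|\hat x-\hat x'\|.$$

By exchangeability of the samples,

$$\mathbb EF_{\mathcal D}(\hat x)=\mathbb Ef(\hat x;s_1)=\mathbb Ef(\hat x';s_1'),\qquad \mathbb EF_{\mathcal P}(\hat x)=\mathbb Ef(\hat x;s_1')=\mathbb Ef(\hat x';s_1).$$

Therefore

$$\begin{aligned}\mathbb E(F_{\mathcal P}-F_{\mathcal D})(\hat x)&=\tfrac12\mathbb E[\psi(\hat x')-\psi(\hat x)]\le\frac{\mathbb E[(M+M')(M+M'+\|t\|+\|t'\|)]}{2\omega n}\\&=\frac{\mathbb EM^2+(\mathbb EM)^2+\mathbb E[M\|t\|]+\mathbb EM\,\mathbb E\|t\|}{\omega n}\le\frac{3G_2^2+G_2\beta}{\omega n}.\end{aligned}\tag{11}$$

Add (10) and (11), and use $G_2\beta/n\le G_2^2/(2n)+\beta^2/2$. $\square$

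### A.3 Proof of Theorem 1

*Privacy and cost.* The average in $a$ has sensitivity $2C/n$, so releasing $a$ is $\frac\rho2$-CDP by (F4). Given the earlier releases, $x_k$ is fixed and the average in $v_k$ has sensitivity $4LD/n$. Releasing $v_k$ is thus $\frac{\rho}{2K}$-CDP, and the total is $\rho$. Gradients are queried only at $x_0,\dots,x_{K-1}$, which makes $nK$ queries.

*Distance to $\hat x$.* All iterates lie in $\mathcal X$, so Lemma 1 gives $a+v_k=\nabla F_{\mathcal D}(x_k)+e+\xi_k$ almost surely. Using this identity for $x_{k+1}$, and the optimality condition of (4) with (F2) for $\hat x$, we get

$$x_{k+1}=P\Big(x_k-\frac{\nabla F_{\mathcal D}(x_k)+e+\xi_k}{L}\Big),\qquad \hat x=P\Big(\hat x-\frac{\nabla F_{\mathcal D}(\hat x)+e}{L}\Big).$$

The noise $\xi_k$ is centered and independent of $(\mathcal D,\zeta,x_k)$. By (F2) and (F3),

$$\mathbb E\|x_{k+1}-\hat x\|^2\le\kappa^2\,\mathbb E\|x_k-\hat x\|^2+16D^2\tau^2K.\tag{12}$$

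Iterating from $\|x_0-\hat x\|\le2D$ and taking square roots yields

$$\mathbb E\|x_K-\hat x\|\le2D\kappa^K+4D\tau\sqrt{K/(1-\kappa^2)}.$$

*Excess loss.* Here $\beta^2=G_2^2\tau/4$ and $\mathbb E\|\zeta\|^2=4C^2\tau^2=G_2^2\tau$. Proposition 1 therefore bounds the EPL of $\hat x$ by $4G_2^2/(\omega n)+G_2^2\tau/\omega$. Since $\mathcal F$ is $(G_1+L_g)$-Lipschitz on $\mathcal X$, (5) follows.

To deduce (2), note that $2D\kappa^K\le\tilde D\bar\kappa^K=\tilde D/(n\sqrt\rho)^{\bar\alpha}$. By (6), $K\ge1$ and $\theta\ge6C_{lip}$, the two terms of (5) containing $\tau$ sum to at most $(G_1+L_g)\theta\tau\sqrt{K/(1-\bar\kappa^2)}$. $\square$

### A.4 Proof of Proposition 2

(i) Let $p=\mathrm{prox}_{g/L}(y)$ and write $\Pi_{\mathcal X}(p)=cp$ with $c>0$. A norm satisfies $\partial g(cp)=\partial g(p)$. Hence

$$y-cp=(y-p)+(p-cp)\in\partial(g/L)(cp)+\partial\iota_{\mathcal X}(cp),$$

and $cp=P(y)$ by (F2).

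(ii) We use the following case of the rate of Beck & Teboulle (2014); see also Beck (2017, Chapter 12). Let $h:\mathbb R^d\to\mathbb R$ be convex. Apply the fast dual proximal gradient method, started at $0$, to the sum of $\frac12\|\cdot-y\|^2+\iota_{\mathcal X}$ and $h$. Then $J$ iterations use $\mathcal O(J)$ calls to $\mathrm{prox}_h$ and $\Pi_{\mathcal X}$. They return a point of $\mathcal X$ within $2\|u^*\|/(J+1)$ of the minimizer, where $u^*$ is a dual solution.

Take $h=g/L$. Up to sign, $u^*$ is a subgradient of $h$, so the error is at most $\gamma:=2L_g/(LJ)$. The inner loop does not access the data, so privacy and the gradient count are unchanged.

Set $r_k:=(\mathbb E\|x_k-\hat x\|^2)^{1/2}$ and $\varphi(r):=(\kappa^2r^2+16D^2\tau^2K)^{1/2}$. By Minkowski's inequality, (12) becomes $r_{k+1}\le\varphi(r_k)+\gamma$. On $[0,\infty)$, the map $\varphi$ is non-decreasing and $\kappa$-Lipschitz, with fixed point $\bar r=4D\tau\sqrt{K/(1-\kappa^2)}$. Hence $(r_{k+1}-\bar r)_+\le\kappa(r_k-\bar r)_++\gamma$, and

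$$r_K\le2D\kappa^K+\bar r+\frac{\gamma}{1-\kappa}.$$

The right side of (5) grows by $2(G_1+L_g)L_g/(\omega J)\le2L_g^2/(\omega n)$. This is the term of (2) that Theorem 1 leaves unused. $\square$

### A.5 Proof of Theorem 2

*Privacy.* Fix a state $(x,u)$ and any two data sets $\mathcal D_1,\mathcal D_2$. Let $(x_j^+,u_j^+)$ be the two updates (7), labelled so that the step sizes satisfy $\eta_1\ge\eta_2$. Put

$$w_j:=\eta_j(\nabla F_{\mathcal D_j}(x)+u),\qquad r:=(2C_{lip}+\bar\eta L_g)/n.$$

By (F2), $x_1^+=x-w_1-\eta_1q$ for some $q\in\partial g(x_1^+)$, and $\|q\|\le L_g$. Using (F2) again,

$$x_1^+=\mathrm{prox}_{\eta_2g}\big(x-w_1-(\eta_1-\eta_2)q\big),\qquad x_2^+=\mathrm{prox}_{\eta_2g}(x-w_2).$$

Thus (8) gives $\|x_1^+-x\|\le r$ and $\|x_1^+-x_2^+\|\le r$. For some $p_1,p_2\in\mathcal X$,

$$u_1^+-u_2^+=(\eta_1-\eta_2)x+2(\eta_1-\eta_2)(x_1^+-x)+2\eta_2(x_1^+-x_2^+)-\eta_1p_1+\eta_2p_2.$$

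This vector has norm at most $(C_{lip}+2\bar\eta r+2\bar\eta D)/n$. The two updates therefore differ by at most

$$\frac1n\Big(3C_{lip}+\bar\eta L_g+2\bar\eta D+\frac{4C_{lip}\bar\eta+2\bar\eta^2L_g}{n}\Big)\le\frac\theta n,$$

where the last step uses $\bar\eta\le n$. Apply (F4), treating all pairs of data sets as neighbors. The $K$ steps cost $K\theta^2/(2n^2\delta^2)=\rho$.

*Utility.* Every point of $\mathcal X$ has excess loss at most $2D(G_1+L_g)$. Let $\ell:=\log(1/\bar\kappa)$. We have $K\ge\log(n\sqrt\rho)/\ell$, $1-\bar\kappa^2\le2\ell$ and $\theta\ge2\bar\eta D$. By (9),

$$\theta\tau\sqrt{\frac{K}{1-\bar\kappa^2}}\ge\frac{2D\bar\eta\tau}{\ell}\sqrt{\tfrac12\log(n\sqrt\rho)}\ge2D.$$

So the middle term of (2) alone bounds the EPL. $\square$

### A.6 Proof of Proposition 3

(i) Given the past, the first coordinate of the next iterate is Gaussian with variance $\delta^2$. It lies in $[-R,R]$ with probability at most $\Pr(|\mathcal N(0,\delta^2)|\le R)<1$. It therefore stays in this interval forever with probability zero. Take a union over integers $R$.

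(ii) The last step adds independent centered noise, and $\mathcal F$ is $\omega$-strongly convex on $\mathbb R^d$. Hence

$$\mathbb E\mathcal F(\tilde x_K)\ge\min_{\mathbb R^d}\mathcal F+\frac{\omega d\delta^2}{2}.$$

This grows linearly in $K$, while the right side of (2) is $\mathcal O(\sqrt K)$ as $\bar\alpha\to\infty$.

(iii) Take $\mathcal X=[-1,1]$, $g=0$ and $f(x;s)=sx^2-2x$. Let $\mathcal P$ be the point mass at $s=1$ or at $s=2$. The excess loss of $x$ is then $s(x-1/s)^2$.

Let $Q_s$ be the law of the output and let $E:=[3/4,\infty)$. Theorem 2 gives $D_2(Q_1\|Q_2)\le2\rho$, although the two data sets differ in every entry. By the Cauchy–Schwarz inequality,

$$Q_1(E)^2\le e^{2\rho}Q_2(E).$$

If $Q_1(E)\le1/2$, the EPL for $s=1$ is at least $\frac12\cdot\frac1{16}=\frac1{32}$. Otherwise $Q_2(E)\ge e^{-2\rho}/4$, and the EPL for $s=2$ is at least $Q_2(E)/8\ge e^{-2\rho}/32$.

Both instances have gradient $-2$ at $x=0$. The example therefore also covers the data-dependent dual initialization in Appendix A.9 of [NDR], started from $x=0$. $\square$
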